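# Optimal Bounds for Data-driven Bi-level Hyper-parameter Tuning via Output-sensitive Block Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case pseudo-dimension of tuning $p$ hyperparameters of a model with $d$ parameters and piecewise polynomial objectives. For a training loss with $M$ boundaries, $T$ pieces and degree $\Delta\ge2$, it is
$$\Theta\big(p\min\{\log T,\ d\log(1+M/d)\}+pd\log\Delta\big).$$
The best previous upper bound, due to Nguyen and Nguyen (2026), has the sum $\log T+d\log(M+d)$ in place of the minimum. For bi-level validation-loss tuning we prove the same formula, with one minimum for each objective. This lowers the known dependence on $d$ from quadratic to linear and supplies the matching lower bound, which was open. Our main tool is a block elimination theorem whose cost depends on the number of sign conditions that occur, however many polynomials define them. No continuity, convexity or general position is assumed.

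## 1 Introduction

Hyperparameters are often chosen on past tasks and then reused on new ones. Data-driven algorithm design (Gupta and Roughgarden 2020; Balcan 2020) asks how many past tasks make this reliable. On a task $x$, a hyperparameter $\alpha\in\mathbb R^p$ determines a training objective $f_x(\alpha,\cdot)$. Its minimizers $\theta\in\mathbb R^d$ are scored by a validation objective $g_x$. The number of tasks needed is controlled by the pseudo-dimension of the resulting loss class.

Suppose that $f_x$ is piecewise polynomial with $M_f$ boundaries, $T_f$ pieces and degree $\Delta_f$, and similarly for $g_x$. Put $\Delta=\max\{1,\Delta_f,\Delta_g\}$. The sharpest bounds we know of are those of Nguyen and Nguyen (2026, Theorems 5.1 and 6.1):
$$O\big(p\log T_f+pd\log(M_f+d)+pd\log\Delta_f\big)\quad\text{if }f\equiv g,\tag{1}$$
$$O\big(p\log(T_fT_g)+pd^2\log(2+(M_f+M_g+T_f+d)\Delta)\big)\quad\text{in general}.\tag{2}$$
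Each term of (1) is nearly attained by some example, but the examples use different values of $(M_f,T_f,\Delta_f)$. The true order in the bi-level case was left open. We show that neither (1) nor (2) is optimal, and we find the optimal bounds. They involve the quantity
$$\Lambda_d(M,T)=\min\{\log T,\ d\log(1+M/d)\}.$$

**Contributions.**

- We prove an output-sensitive elimination theorem (Theorem 4.2). If polynomials of degree $\Delta$ realize $T$ sign conditions, then $d$ variables can be eliminated with $(T(2\Delta)^d)^{O(1)}$ polynomials. The resulting pseudo-dimension bound (Theorem 4.3) contains and strengthens the general bound of Nguyen and Nguyen (2026, Theorem 4.2).
- For the training loss, we replace (1) by $O(p\Lambda_d(M_f,T_f)+pd\log2\Delta_f)$. We match this for every choice of the five parameters with $\Delta_f\ge2$ (Theorems 5.1 and 5.2).
- Our main result, Theorem 6.1, replaces (2) by $O(p\Lambda_d(M_f,T_f)+p\Lambda_d(M_g,T_g)+pd\log2\Delta)$, again with a matching lower bound.
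- For the Weighted Group Lasso, we improve $O(pd^2\log 2p)$ to $O(pd)$ (Theorem 7.1).

**Technical difference and overview.** The factor $d^2$ in (2) comes from nesting two blocks of $d$ variables, one for a candidate minimizer and one for a competitor. We compare both to a single scalar, as in the value-function reformulation of bi-level programs (Outrata 1990; Ye and Zhu 1995). The two blocks can then be eliminated separately.

Obtaining the minimum is harder. Standard elimination examines all subsets of about $d$ boundaries. We instead write the indicator of a piece as a linear combination of $T$ products, each involving $O(\log T)$ signs. Nonemptiness is not linear in the indicator, but measure is. We construct measures that detect pieces of every dimension, and show that each product contributes a solution of a small linear differential equation. Analytic continuation then shows that a piece can appear or disappear only where one of these equations degenerates.

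**Notations.** Logarithms are in base 2, and $|\cdot|$ is the Euclidean norm or the cardinality. For a finite set $\mathcal Q$ of polynomials, $\operatorname{sign}\mathcal Q(z)$ is its vector of signs at $z$. We write $\|\mathcal Q\|$ for the maximum of $2$, $|\mathcal Q|$ and the degrees of its members. Implied constants are absolute unless stated otherwise.

### 1.1 Related Works

**Guarantees for data-driven tuning.** Balcan, Nguyen and Sharma (2025) treated $p=1$ and $f\equiv g$ under regularity assumptions. Le, Nguyen and Nguyen (2026) handled general $p$ and $f\not\equiv g$ by quantifier elimination. They also proved a lower bound $\Omega(pd\log\Delta_f)$ for large $\Delta_f$. Nguyen and Nguyen (2026) obtained (1) and (2) by counting connected sign cells, a scheme that we keep. Our lower bounds adapt the constructions of the last two papers.

**Real algebraic geometry.** The expansion into short products of signs comes from the sign determination method of Ben-Or, Kozen and Reif (1986); see also Basu, Pollack and Roy (2006, Chapter 10). Lairez, Mezzarobba and Safey El Din (2019) used differential equations for volumes of semi-algebraic slices. We derive our equations by a version of the Griffiths–Dwork reduction, for which Bostan, Lairez and Salvy (2013) gave singly exponential bounds. We are not aware of an earlier use of these tools for output-sensitive elimination.

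## 2 Preliminaries

### 2.1 Backgrounds on Learning Theory

A class $\mathcal L=\{\ell_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $\tau_i$, the vector $(\mathbb I(\ell_\alpha(x_i)\ge\tau_i))_{i\le N}$ takes all $2^N$ values. The largest such $N$ is $\operatorname{Pdim}(\mathcal L)$. For losses in $[-H,H]$, empirical risk minimization on $O(H^2\epsilon^{-2}(\operatorname{Pdim}(\mathcal L)+\log(1/\delta)))$ instances has excess risk at most $\epsilon$ with probability $1-\delta$ (Pollard 1984; Li, Long and Srinivasan 2001).

### 2.2 Backgrounds on Real-Algebraic Geometry

A *cell* of $\mathcal Q$ is a connected component of a level set of $\operatorname{sign}\mathcal Q$. Semi-algebraic sets have finitely many components, and any two points of a component are joined in it by a semi-algebraic path.

**Definition 2.1.** A predicate or function is *$\mathcal Q$-invariant over $\Omega$* if it is constant on every connected subset of $\Omega$ on which $\operatorname{sign}\mathcal Q$ is constant.

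Invariance is preserved by Boolean operations and by enlarging $\mathcal Q$. We use three known results. The constants in the first two do not depend on the dimension of $z$.

**Fact 2.2** (Block elimination; Basu, Pollack and Roy 2006, Section 14.1). Let $P\in\mathbb R[z,u]$, with $u\in\mathbb R^n$, have degree at most $D\ge2$. There is $\mathcal Q\subset\mathbb R[z]$ with $\|\mathcal Q\|\le D^{O(n)}$ such that the truth of $(\exists u)\,P(z,u)=0$ is constant on each cell of $\mathcal Q$.

**Fact 2.3** (Cylindrical projection; ibid., Theorem 5.16). Let $\mathcal P\subset\mathbb R[z,t]$ be finite, with $t$ a scalar. There is $\mathcal Q\subset\mathbb R[z]$ with $\|\mathcal Q\|\le\|\mathcal P\|^{O(1)}$ such that the following holds over each cell of $\mathcal Q$. The real roots of the nonzero polynomials $P(z,\cdot)$, $P\in\mathcal P$, are given by continuous functions $\xi_1(z)<\dots<\xi_r(z)$. Moreover, $\operatorname{sign}\mathcal P$ is constant on each of their graphs and on each band that the graphs cut out.

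**Fact 2.4** (Basu, Pollack and Roy 2005). A set of $s$ polynomials of degree at most $D\ge1$ on $\mathbb R^n$ has at most $(CD(1+s/n))^n$ cells, where $C$ is an absolute constant.

## 3 Problem Settings

We use the setting of Nguyen and Nguyen (2026). Let $\mathcal A=[\alpha_{\min},\alpha_{\max}]^p$ and $\Theta=[\theta_{\min},\theta_{\max}]^d$.

**Definition 3.1.** A function on $\mathcal A\times\Theta$ is *piecewise polynomial with complexity $(M,T,\Delta)$* if there is a set $\mathcal H$ of at most $M$ boundary polynomials with two properties. First, $\operatorname{sign}\mathcal H$ takes at most $T$ values on $\mathcal A\times\Theta$. Second, the function agrees with a polynomial on each level set of $\operatorname{sign}\mathcal H$. All these polynomials have degree at most $\Delta$, where $\Delta\ge1$.

**Assumption 1.** For every $x\in\mathcal X$, the functions $f_x$ and $g_x$ are piecewise polynomial with complexities $(M_f,T_f,\Delta_f)$ and $(M_g,T_g,\Delta_g)$. The set $\mathcal S(x,\alpha)=\arg\min_{\theta\in\Theta}f_x(\alpha,\theta)$ is nonempty for every $\alpha\in\mathcal A$.

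The classes $\mathcal L$ and $\mathcal L_{\rm val}$ consist, respectively, of the losses
$$\ell_\alpha(x)=\min_{\theta\in\Theta}f_x(\alpha,\theta),\qquad \ell^{\rm val}_\alpha(x)=\inf_{\theta\in\mathcal S(x,\alpha)}g_x(\alpha,\theta).$$
We abbreviate $\Lambda_f=\Lambda_d(M_f,T_f)$ and $\Lambda_g=\Lambda_d(M_g,T_g)$.

## 4 A General Learning-theoretic Complexity Framework via Output-sensitive Elimination

We first need a form of classical elimination that applies to any invariant predicate and has the sharp dependence on $M/d$. It is proved in Appendix A by a perturbation argument in the style of Basu, Pollack and Roy (2006).

**Proposition 4.1.** Let $\mathcal P\subset\mathbb R[z,\theta]$, with $\theta\in\mathbb R^d$, consist of at most $M$ polynomials of degree at most $\Delta$. There is $\mathcal Q\subset\mathbb R[z]$ with
$$\log\|\mathcal Q\|=O\big(d\log(1+M/d)+d\log2\Delta\big)$$
and the following property. If $\Omega$ is semi-algebraic and a predicate $\Phi(z,\theta)$ is $\mathcal P$-invariant over $\Omega\times\mathbb R^d$, then $(\exists\theta)\Phi$ and $(\forall\theta)\Phi$ are $\mathcal Q$-invariant over $\Omega$.

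In particular, $\log\|\mathcal Q\|=O(d\log\|\mathcal P\|)$. The next theorem is our main tool.

**Theorem 4.2** (Output-sensitive block elimination). Let $\Omega$ be semi-algebraic, and let $\Theta$ be $[\theta_{\min},\theta_{\max}]^d$ or $\mathbb R^d$. Let $\mathcal P\subset\mathbb R[\alpha,\theta]$ consist of at most $M$ polynomials of degree at most $\Delta$, realizing at most $T$ sign conditions on $\Omega\times\Theta$. There is $\mathcal Q\subset\mathbb R[\alpha]$ with
$$\log\|\mathcal Q\|=O\big(\Lambda_d(M,T)+d\log2\Delta\big)$$
such that the map $\alpha\mapsto\{\operatorname{sign}\mathcal P(\alpha,\theta):\theta\in\Theta\}$ is $\mathcal Q$-invariant over $\Omega$.

*Proof sketch.* Suppose that a sign condition is realized along a sequence $\alpha_n\to\alpha_0$ but not at $\alpha_0$. Then, inside a suitable ball, one of its strict constraints $G>0$ tends to zero uniformly on the realization. We push a measure on the realization forward by $G$. The result is a nonzero measure carried by a shrinking interval $(0,t_n]$. If $\operatorname{sign}\mathcal Q(\alpha_n)=\operatorname{sign}\mathcal Q(\alpha_0)$, this measure has an analytic density on a fixed interval $(0,\epsilon)$, which is impossible. A similar argument excludes the reverse transition. Appendix B gives the full proof. ∎

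**Theorem 4.3** (Pseudo-dimension upper bound). Fix $K\ge1$, and let $\Theta$ be $[\theta_{\min},\theta_{\max}]^{d_K}$ or $\mathbb R^{d_K}$. Let $\mathcal F=\{\ell_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$. Suppose that, for every $x$ and $\tau$, the condition $\ell_\alpha(x)\ge\tau$ on $\alpha\in\mathcal A$ is a Boolean function of at most $L$ formulas
$$(q_1v_1\in\mathbb R^{d_1})\cdots(q_{K-1}v_{K-1}\in\mathbb R^{d_{K-1}})\ \beta(\psi_1,\dots,\psi_J),$$
where:

1. each $q_k$ is a quantifier and $\beta$ is a Boolean function;
2. each $\psi_j$ has the form $(\exists\theta\in\Theta)\,\varphi_j(\alpha,v_1,\dots,v_{K-1},\theta)$, with $\varphi_j$ quantifier-free;
3. each $\varphi_j$ involves at most $M$ polynomials of degree at most $\Delta$, and these realize at most $T$ sign conditions on $\mathcal A\times\mathbb R^{d_1+\dots+d_{K-1}}\times\Theta$.

Then, with a constant depending only on $K$,
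$$\operatorname{Pdim}(\mathcal F)=O\Big(p\log2L+p\,d_1\cdots d_{K-1}\big[\log J+\Lambda_{d_K}(M,T)+d_K\log2\Delta\big]\Big).$$

*Proof.* By Theorem 4.2, $\beta(\psi_1,\dots,\psi_J)$ is invariant over $\mathcal A\times\mathbb R^{d_1+\dots+d_{K-1}}$ for a family $\mathcal Q$ with $\log\|\mathcal Q\|$ at most a constant times the bracket. By Proposition 4.1, eliminating $v_k$ multiplies $\log\|\mathcal Q\|$ by $O(d_k)$. Take the union over the $L$ formulas. Each threshold condition is then invariant over $\mathcal A$ for a family with $\|\mathcal Q\|\le S$, where $p\log S$ has the claimed order.

Given $N$ shattered instances, combine their families with the $2p$ affine polynomials defining $\mathcal A$. All labels are constant on each cell contained in $\mathcal A$. Fact 2.4 gives $2^{N/p}\le S^{O(1)}(1+N/p)$, so $N=O(p\log S)$. ∎

**Remark (Comparison to prior works).** Taking $J=1$ and using $\Lambda_{d_K}(M,T)\le d_K\log2M$ recovers Theorem 4.2 of Nguyen and Nguyen (2026). Our version gains in two ways. The term $d_K\log 2M$ can be replaced by $\log T$. Also, $J$ separately quantified inner blocks add only $\log J$ to the bracket, whereas prenex form adds or multiplies their dimensions.

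## 5 Tuning via Training Objective

### 5.1 Upper Bound

**Theorem 5.1.** Under Assumption 1,
$$\operatorname{Pdim}(\mathcal L)=O\big(p\min\{\log T_f,\ d\log(1+M_f/d)\}+pd\log2\Delta_f\big).$$

*Proof sketch.* We apply Theorem 4.2 twice. The first application divides $\mathcal A$ into cells on which each instance has a fixed list of pieces that occur. The list has length $2^{O(\Lambda_f+d\log2\Delta_f)}$. The second application treats the threshold conditions inside one cell, using only the listed pieces. The full proof is the case $g=f$ of Appendix C. ∎

**Remark (Comparison to prior works).** Let $\Delta_f=2$. With $2^d$ parallel hyperplanes as boundaries, (1) is of order $pd^2$, while Theorem 5.1 gives $O(pd)$. With $d=1$, $M_f=p$ and $T_f=3^p$, (1) is of order $p^2$, while Theorem 5.1 gives $O(p\log 2p)$.

### 5.2 Lower Bound

**Theorem 5.2.** For all $p,d,T_f\ge1$, $M_f\ge0$ and $\Delta_f\ge2$, there is a problem with complexity $(M_f,T_f,\Delta_f)$ such that $\operatorname{Pdim}(\mathcal L)=\Omega(p\Lambda_f+pd\log\Delta_f)$.

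The proof is in Appendix D.

**Remark (Tightness of the bounds).** Nguyen and Nguyen (2026, Lemma 5.3) prove a lower bound $\Omega(pd\log(1+M_f/d))$. This is consistent with Theorem 5.1, because their example has $\log T_f=\Theta(d\log(1+M_f/d))$. For a given number of pieces, the worst-case pseudo-dimension stays bounded as $M_f$ grows.

## 6 Tuning via Validation Objective

**Theorem 6.1** (Main theorem). Under Assumption 1, with $\Delta=\max\{\Delta_f,\Delta_g\}$,
$$\operatorname{Pdim}(\mathcal L_{\rm val})=O\big(p\Lambda_f+p\Lambda_g+pd\log2\Delta\big).$$
Conversely, for all $p,d,T_f,T_g\ge1$, $M_f,M_g\ge0$ and $\Delta_f,\Delta_g\ge2$, some problem satisfying Assumption 1 attains this bound up to an absolute constant.

*Proof sketch.* The inequality $\ell^{\rm val}_\alpha(x)<\tau$ is equivalent to
$$(\exists v\in\mathbb R)\Big[\neg(\exists\theta\in\Theta)\big(f_x(\alpha,\theta)<v\big)\ \wedge\ (\exists\theta\in\Theta)\big(f_x(\alpha,\theta)\le v\wedge g_x(\alpha,\theta)<\tau\big)\Big].\tag{3}$$
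Indeed, the two clauses say that $v$ is the minimum of $f_x(\alpha,\cdot)$ and that some minimizer has validation loss below $\tau$. We eliminate the two inner blocks by Theorem 4.2, and then the scalar $v$ by Proposition 4.1. Appendices C and D give the full proofs of the upper and lower bounds. ∎

**Remark (Comparison to prior works).** In particular,
$$\operatorname{Pdim}(\mathcal L_{\rm val})=O\big(p\log(T_fT_g)+pd\log2\Delta\big).$$
Relative to (2), the second term loses a factor $d$, and $M_f$, $M_g$, $T_f$ and $d$ all disappear from its logarithm. For objectives of the same complexity, bi-level and single-level tuning have the same worst-case pseudo-dimension up to constants.

## 7 Applications

In the Weighted Group Lasso, $\theta\in\mathbb R^d$ is split into $p\le d$ nonempty groups $\theta_1,\dots,\theta_p$, and $\mathcal A\subset(0,\infty)^p$. For $x=(A,b,A',b')$, the objectives are
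$$f_x=|A\theta-b|^2+\sum_{i=1}^p\alpha_i|\theta_i|,\qquad g_x=\tfrac12|A'\theta-b'|^2.$$

**Theorem 7.1.** For the Weighted Group Lasso, $\operatorname{Pdim}(\mathcal L_{\rm val})=O(pd)$.

*Proof.* Minimizers exist by coercivity, so (3) holds with $\Theta=\mathbb R^d$. In each inner block, add variables $\nu_i$ constrained by $\nu_i\ge0$ and $\nu_i^2=|\theta_i|^2$, and replace $|\theta_i|$ by $\nu_i$ in $f_x$. Apply Theorem 4.3 with $K=2$, $d_1=1$, $d_2=d+p\le2d$, $L=1$, $J=2$, $M=2p+2$ and $\Delta=2$. ∎

The other two applications of Nguyen and Nguyen (2026) improve directly by Theorem 6.1. Cost-sensitive SVM with $n$ training and $m$ validation examples has $M_f=n$, $M_g=m$ and $\Delta=2$. Box-constrained multi-penalty ridge regression has $M_f=M_g=0$ and $\Delta=3$.

| Problem | Nguyen and Nguyen (2026) | This paper |
|---|---|---|
| Weighted Group Lasso | $O(pd^2\log 2p)$ | $O(pd)$ |
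| Cost-sensitive SVM | $O(p(n+m)+pd^2(n+\log(d+m+2)))$ | $O(pd\log(2+(n+m)/d))$ |
| Multi-penalty ridge | $O(pd^2\log 2d)$ | $O(pd)$ |

## 8 Conclusion and Future Work

For degrees at least two, the worst-case pseudo-dimension of piecewise polynomial tuning is now known in all parameters simultaneously, for both training and validation losses. The exact order in degree one remains open, as does the optimality of the bounds for the specific models of Section 7. Our lower bounds, like the earlier ones, concern the pseudo-dimension. At a fixed accuracy, scale-sensitive arguments may give smaller sample sizes.

## Appendix A: Proof of Proposition 4.1

**Step 1: Critical levels.** Introduce scalar variables $\delta$ and $\eta$, and put
$$\mathcal E=\{\pm h,\ \pm h-\delta:h\in\mathcal P\}\cup\{1-\delta|\theta|^2\}.$$
For nonempty $I\subseteq\mathcal E$ with $|I|\le d+1$, let $\mathrm{Crit}_I(z,\delta,\eta)$ assert that some $\theta$ and real numbers $(\lambda_e)_{e\in I}$ satisfy
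$$\sum_{e\in I}\lambda_e=1,\qquad \sum_{e\in I}\lambda_e\nabla_\theta e=0,\qquad e+\eta=0\quad(e\in I).$$
Fix $(z,\delta)$. A semi-algebraic path of solutions $(\theta,\lambda,\eta)$ is piecewise differentiable, and along it $\eta'=-\sum_e\lambda_e\nabla_\theta e\cdot\theta'=0$. Thus $\eta$ is constant on each component of the solution set. Hence $\mathrm{Crit}_I(z,\delta,\eta)$ holds for only finitely many $\eta$.

**Step 2: The family $\mathcal Q$.** There are $(2+M/d)^{O(d)}$ sets $I$. By summing squares, each system becomes one equation of degree $O(\Delta)$ in at most $2d+1$ quantified variables. Apply Fact 2.2 to each of them. Let $\mathcal Q_1\subset\mathbb R[z,\delta,\eta]$ be the union of the results, together with the polynomial $\eta$. Eliminate $\eta$ by Fact 2.3 and add the polynomial $\delta$, obtaining $\mathcal Q_2$. Eliminate $\delta$ by Fact 2.3, obtaining $\mathcal Q$. This family has the stated size.

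Let $C$ be a cell of $\mathcal Q$. The band immediately above $\delta=0$ is
$$C'=\{(z,\delta):z\in C,\ 0<\delta<\xi(z)\},$$
where $\xi$ is positive and continuous, or identically infinite. It lies in a cell of $\mathcal Q_2$. In the same way, a band
$$C''=\{(z,\delta,\eta):(z,\delta)\in C',\ 0<\eta<\xi'(z,\delta)\}$$
lies in a cell of $\mathcal Q_1$. Each $\mathrm{Crit}_I$ is constant on $C''$, so by Step 1 it is false there.

**Step 3: Following a point along a path.** Let $z_0,z_1$ lie in a connected subset of $\Omega$ on which $\operatorname{sign}\mathcal Q$ is constant. Since $\Omega$ is semi-algebraic, they are joined by a path $\gamma:[0,1]\to\Omega\cap C$ for some cell $C$. Suppose that $\Phi(z_0,\theta_0)$ holds. Let $\mathcal E_0\subseteq\mathcal E$ consist of:

- the polynomial $1-\delta|\theta|^2$;
- both $h$ and $-h$, for each $h\in\mathcal P$ vanishing at $(z_0,\theta_0)$;
- the polynomial $\operatorname{sign}(h(z_0,\theta_0))\,h-\delta$, for every other $h\in\mathcal P$.

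Fix $\delta>0$ so small that these polynomials are nonnegative at $(z_0,\theta_0)$ and $(\gamma(s),\delta)\in C'$ for all $s$. For $\eta\ge0$, define the compact set
$$X_\eta=\{(s,\theta)\in[0,1]\times\mathbb R^d:\ e(\gamma(s),\theta)+\eta\ge0\text{ for all }e\in\mathcal E_0\}.$$
For all small $\eta>0$, we have $(\gamma(s),\delta,\eta)\in C''$ for every $s$. By Carathéodory's theorem, at no point of $X_\eta$ is $0$ a convex combination of the $\theta$-gradients of the active constraints. So some direction in $\theta$ strictly increases all active constraints. Every point of $X_\eta$ is therefore a limit of strictly feasible points with the same $s$. It follows that the projection $X_\eta\to[0,1]$ is open.

The projection is also closed, so it maps every nonempty clopen subset of $X_\eta$ onto $[0,1]$. In a compact Hausdorff space, the component of a point is the intersection of its clopen neighborhoods. By compactness, the component of $(0,\theta_0)$ in $X_\eta$ meets $\{s=1\}$.

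These components are nested. As $\eta\downarrow0$, their intersection is a compact connected subset of $X_0$ containing $(0,\theta_0)$ and some point $(1,\theta_1)$. On $X_0$, the vector $\operatorname{sign}\mathcal P(\gamma(s),\theta)$ is constant. Invariance of $\Phi$ gives $\Phi(z_1,\theta_1)$. This proves the claim for $\exists$, and negation gives it for $\forall$. ∎

## Appendix B: Proof of Theorem 4.2

### B.1 Supporting Lemmas

The first lemma is the counting argument behind sign determination (Ben-Or, Kozen and Reif 1986; Basu, Pollack and Roy 2006, Chapter 10).

**Lemma B.1.** Let $\Sigma\subseteq\{-1,0,1\}^M$ have at most $T$ elements. Every function on $\Sigma$ is a linear combination of at most $T$ monomials $\sigma^e=\prod_j\sigma_j^{e_j}$, each of degree at most $2\log T$.

*Proof.* The monomials with $e\in\{0,1,2\}^M$ span the functions on $\Sigma$. Order them lexicographically, and keep those that are not in the span of earlier ones. The kept monomials form a basis, so there are at most $T$ of them.

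Suppose that $e'\le e$ coordinatewise and that $e'$ is discarded. Multiply the relation for $\sigma^{e'}$ by $\sigma^{e-e'}$, and reduce using $\sigma_j^3=\sigma_j$. This shows that $e$ is discarded too. So if a kept $e$ has $k$ nonzero entries, then $2^k\le T$, and its degree is at most $2k$. ∎

Next we put a measure on an arbitrary real algebraic set. For a polynomial $F\ge0$ on $\mathbb R^d$ and $\lambda>0$, define
$$Y_\lambda=\theta+\lambda\nabla F,\qquad J_\lambda=\mathrm{Id}+\lambda\nabla^2F,\qquad d\mu_\lambda=|\det J_\lambda|\,e^{-|Y_\lambda|^2-|\theta|^2}\,d\theta.$$

**Lemma B.2.** The measures $\mu_\lambda$ have uniformly bounded mass. Along some sequence $\lambda\to\infty$, they converge weakly to a finite measure $\mu^F$. For every open set $O$ meeting $\{F=0\}$, we have $\mu^F(O\cap\{F=0\})>0$.

*Proof.* Let $E=\max\{1,\deg F\}$. By Bézout's inequality, the equation $Y_\lambda(\theta)=y$ has at most $E^d$ solutions with $\det J_\lambda\ne0$. The area formula gives
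$$\int|\det J_\lambda|e^{-|Y_\lambda|^2}d\theta\le E^d\pi^{d/2}.$$
Because of the factor $e^{-|\theta|^2}$, the family $(\mu_\lambda)$ is bounded and tight. Prokhorov's theorem gives the limit.

Let $F(\theta_*)=0$, and suppose that $\overline B(\theta_*,2r)\subset O$. For $y\in B(\theta_*,r)$, let $\theta$ minimize $\frac12|\theta-y|^2+\lambda F(\theta)$. Then $Y_\lambda(\theta)=y$. Comparison with $\theta_*$ gives $|\theta-\theta_*|\le2r$ and $F(\theta)\le r^2/(2\lambda)$.

Fix $\epsilon>0$ and put $Z_\epsilon=\overline B(\theta_*,2r)\cap\{F\le\epsilon\}$. For large $\lambda$, we have shown that $Y_\lambda(Z_\epsilon)\supseteq B(\theta_*,r)$. By the area formula,
$$\mu_\lambda(Z_\epsilon)\ge c:=e^{-(|\theta_*|+2r)^2}\int_{B(\theta_*,r)}e^{-|y|^2}dy>0.$$
Since $Z_\epsilon$ is closed, $\mu^F(Z_\epsilon)\ge c$. Now let $\epsilon\downarrow0$. ∎

For each $F$, we fix one such sequence and its limit $\mu^F$. Note that $\mu^0$ gives positive mass to every nonempty open set. For $b=(y,r)\in\mathbb R^{d+1}$, let $\beta_b(\theta)=r^2-|\theta-y|^2$, and let $B_b=\{\beta_b>0\}$ be the corresponding open ball.

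**Lemma B.3** (Uniform analyticity). Let $F,G,q_1,\dots,q_d\in\mathbb R[z,\theta]$ have degree at most $E\ge4$, with $F\ge0$. Let $\nu_{z,b}$ be the pushforward under $G(z,\cdot)$ of the signed measure
$$\mathbf 1_{B_b}\prod_{i=1}^d\operatorname{sign}q_i(z,\cdot)\ \mu^{F(z,\cdot)}.$$
There is $\mathcal Q\subset\mathbb R[z]$ with $\|\mathcal Q\|\le E^{O(d)}$ and the following property. For every $z_0$, and every $b$ outside a proper algebraic subset of $\mathbb R^{d+1}$ depending on $z_0$, there is $\epsilon>0$ such that $\nu_{z,b}$ has a real-analytic density on $(0,\epsilon)$ whenever
$$|z-z_0|<\epsilon\quad\text{and}\quad\operatorname{sign}\mathcal Q(z)=\operatorname{sign}\mathcal Q(z_0).$$

*Proof.* We have $\mathbf 1_{B_b}=\frac12(\operatorname{sign}\beta_b+\operatorname{sign}\beta_b^2)$. So it suffices to prove the lemma with $\mathbf 1_{B_b}$ replaced by $\operatorname{sign}q_0$, for each $q_0\in\{\beta_b,\beta_b^2\}$, and to unite the two families.

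**Step 1: A smooth approximation.** Let $w=(\theta,u_0,\dots,u_d,v)\in\mathbb R^n$, where $v\in\mathbb R^d$ and $n=3d+1$. Form $Y_\lambda$ and $J_\lambda$ from $F(z,\cdot)$, and set $D=2E+4$. For $\eta,\lambda,\delta,\kappa>0$ and $t\in\mathbb R$, put
$$U=(\det J_\lambda)^2\prod_{i=0}^dq_i,$$
$$V=|Y_\lambda|^2+|\theta|^2+|J_\lambda v|^2+\sum_{i=0}^d(q_i^2+\delta)u_i^2+\kappa(t-G)^2.$$
As polynomials in $(z,b,\lambda,\delta,\kappa,t,w)$, they satisfy $\deg U\le4dE$ and $\deg V\le D-2$. For a polynomial $R$ in these variables, write
$$\langle R\rangle=\int_{\mathbb R^n}R\,\exp\Big(-V-\eta\sum_{i=1}^nw_i^D\Big)dw.$$
Let $I(t)=\langle U\rangle$. We will use the Gaussian integrals
$$\int(\det J_\lambda)^2e^{-|J_\lambda v|^2}dv=\pi^{d/2}|\det J_\lambda|,\qquad \int q\,e^{-(q^2+\delta)u^2}du=\frac{\sqrt\pi\,q}{\sqrt{q^2+\delta}}.$$
The first also holds when $J_\lambda$ is singular, since the integrand then vanishes. Together with Lemma B.2, they show that $|U|e^{-V}$ is integrable, with a bound independent of $t$. As $\eta\downarrow0$, dominated convergence gives
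$$I(t)\to\pi^{d+1/2}\int\prod_{i=0}^d\frac{q_i}{\sqrt{q_i^2+\delta}}\ e^{-\kappa(t-G)^2}\,d\mu_\lambda .$$
We then take three more limits, in this order.

1. Let $\lambda\to\infty$ along the chosen sequence. The integrand is bounded and continuous in $\theta$, so $\mu_\lambda$ is replaced by $\mu^{F(z,\cdot)}$.
2. Let $\delta\downarrow0$. Each quotient is replaced by $\operatorname{sign}q_i$.
3. Multiply by $\sqrt\kappa/\pi^{d+1}$ and let $\kappa\to\infty$. The limit is $\nu_{z,b}$.

The limits in $\eta$, $\lambda$ and $\delta$ are pointwise in $t$ and bounded. The last is the limit of Gaussian mollifications of $\nu_{z,b}$. So all four hold in the sense of distributions in $t$.

**Step 2: Reduction to finitely many integrals.** Differentiation under the integral and integration by parts give
$$\partial_t\langle R\rangle=\langle\partial_tR-R\,\partial_tV\rangle,\qquad D\eta\,\langle w_i^{D-1}R\rangle=\langle\partial_{w_i}R-R\,\partial_{w_i}V\rangle.$$
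Put $\rho=(D-1)^n$ and $m=4dE+\rho D$. By the first identity, $\partial_t^kI=\langle R_k\rangle$ with $\deg R_k\le m$ for $0\le k\le\rho$.

The second identity replaces a monomial divisible by some $w_i^{D-1}$ by terms of smaller total degree, at the cost of a factor $1/(D\eta)$. Apply it to all such monomials, in rounds. After at most $m$ rounds we obtain
$$\eta^m\partial_t^kI=\sum_{e\in\{0,\dots,D-2\}^n}W_{e,k}\,\langle w^e\rangle\qquad(0\le k\le\rho).\tag{4}$$
Here $W$ is a $\rho\times(\rho+1)$ matrix of polynomials in $(z,b,\eta,\lambda,\delta,\kappa,t)$ of degree at most $2m$.

**Step 3: The family $\mathcal Q$.** We need a kernel vector of $W$ for every $z$, including those at which the rank drops. We use a lowest-coefficient device in the spirit of Canny (1990). With a new scalar $\zeta$, let
$$\Gamma=\operatorname{adj}(\zeta\,\mathrm{Id}+W^\top W).$$
Its entries have degree at most $4m\rho=E^{O(d)}$. Expand each entry in the six scalars $(\zeta,\eta,\lambda,\delta,\kappa,t)$. Each coefficient has the form $\sum_e c_e(z)b^e$, and for each one we put the polynomial $\sum_ec_e(z)^2$ into $\mathcal Q$. Then $\|\mathcal Q\|\le E^{O(d)}$.

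The vector $\operatorname{sign}\mathcal Q(z)$ determines which of these coefficients vanish identically in $b$. Fix $z_0$, and from now on consider only $z$ with $\operatorname{sign}\mathcal Q(z)=\operatorname{sign}\mathcal Q(z_0)$. Below, "nonzero" means nonzero as a polynomial in all remaining variables, including $b$, after substituting $z$. Every exponent and index that we select is therefore the same for all such $z$.

**Step 4: A differential equation for $I$.** The coefficient of $\zeta^\rho$ in $\Gamma$ is the identity matrix. So there is a least $j$ for which the coefficient $\Gamma_j$ of $\zeta^j$ is nonzero. Compare coefficients of $\zeta^j$ in
$$(\zeta\,\mathrm{Id}+W^\top W)\,\Gamma=\det(\zeta\,\mathrm{Id}+W^\top W)\,\mathrm{Id}.$$
This shows that $W^\top W\,\Gamma_j$ is a scalar matrix. The scalar is zero, because $W^\top W$ is singular. As all variables are real, $W\Gamma_j=0$.

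Let $(a_0,\dots,a_\rho)$ be the first nonzero column of $\Gamma_j$. By (4), the nonzero operator $\sum_ka_k\partial_t^k$ annihilates $I$.

**Step 5: Passing to the limit.** Divide this operator by the lowest power of $\eta$ with nonzero coefficient, and let $\eta\downarrow0$. By distributional convergence, that coefficient is an operator annihilating the first limit in Step 1. Repeat with the highest power of $\lambda$, then the lowest power of $\delta$, then the highest power of $\kappa$. The normalizing factor in Step 1 does not depend on $t$, so it does not affect the equation. We obtain
$$\sum_{k=0}^{k_*}c_k(z,b,t)\,\partial_t^k\nu_{z,b}=0,$$
where the $c_k$ are fixed polynomials and $c_{k_*}(z,\cdot,\cdot)$ is nonzero.

Let $t^l$ be the lowest power of $t$ with nonzero coefficient in $c_{k_*}$. For all $z$ under consideration, $c_{k_*}(z,b,t)=t^lc(z,b,t)$, where $c$ is a fixed polynomial and $c(z_0,\cdot,0)\not\equiv0$.

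Take any $b$ with $c(z_0,b,0)\ne0$. By continuity, there is $\epsilon>0$ such that $c(z,b,t)\neq0$ for $|z-z_0|<\epsilon$ and $|t|<\epsilon$. On $(0,\epsilon)$, the distribution $\nu_{z,b}$ thus solves a linear differential equation with polynomial coefficients and nowhere vanishing leading coefficient. If $k_*=0$, it is zero there. Otherwise it is a classical solution (Hörmander 1990, Corollary 3.1.6), and hence real-analytic. ∎

### B.2 Proof of the Theorem

For $1\le i\le d$, put $\omega_i=(\theta_i-\theta_{\min})(\theta_{\max}-\theta_i)$ if $\Theta$ is a box, and $\omega_i=1$ otherwise. Thus $\Theta=\{\omega_1\ge0,\dots,\omega_d\ge0\}$. Proposition 4.1, applied to $\mathcal P\cup\{\omega_1,\dots,\omega_d\}$, proves the theorem with $d\log(1+M/d)$ in place of $\Lambda_d(M,T)$. It remains to achieve $\|\mathcal Q\|\le S^{O(1)}$, where $S=T(2\Delta)^d$.

**Step 1: Reduction to bounded sets.** Let $\Sigma$ be the set of sign conditions of $\mathcal P$ on $\Omega\times\Theta$. Some $T-1$ or fewer members of $\mathcal P$ distinguish all elements of $\Sigma$. To find them, repeatedly add a polynomial that separates two elements not yet separated. We may therefore assume that $|\mathcal P|<T$.

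Introduce a scalar parameter $a$, and put $z=(\alpha,a)$ and $\omega_0=a-|\theta|^2$. For $\sigma\in\Sigma$ and $\chi\in\{0,1\}^d$, consider
$$R_z=\{\theta:\ \operatorname{sign}\mathcal P(\alpha,\theta)=\sigma,\ \ \omega_0>0,\ \ \operatorname{sign}\omega_i=\chi_i\text{ for }1\le i\le d\}.$$
We will find $\mathcal Q'\subset\mathbb R[z]$ with $\|\mathcal Q'\|\le S^{O(1)}$ such that the predicate $R_z\ne\emptyset$ is $\mathcal Q'$-invariant over $\Omega\times\mathbb R$.

This suffices. The condition $\sigma$ occurs on $\{\alpha\}\times\Theta$ exactly when $R_{(\alpha,a)}\neq\emptyset$ for some $\chi$ and $a$. So we can unite the families for the at most $2^dT$ pairs $(\sigma,\chi)$, and eliminate $a$ by Proposition 4.1.

Fix $(\sigma,\chi)$ and write
$$R_z=\{\theta:F(z,\theta)=0,\ G_1(z,\theta)>0,\dots,G_s(z,\theta)>0\}.$$
Here $F$ is the sum of squares of the polynomials required to vanish. The $G_j$ are the other polynomials with the appropriate signs, and $1\le s\le T+d$.

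**Step 2: Expanding the indicator.** Apply Lemma B.1 to the indicator of $\sigma$ in $\Sigma$. Multiply by the indicators of the conditions on $\omega_0,\dots,\omega_d$. Each of these is a polynomial of degree at most two in $\operatorname{sign}\omega_i$. The result has at most $3^{d+1}T$ terms, and each term is a product of at most $2\log T+2d+2$ signs.

Split the factors of each term evenly into $d$ groups, and multiply the polynomials within each group. For all $z\in\Omega\times\mathbb R$ and $\theta\in\mathbb R^d$, we get
$$\mathbf 1_{R_z}(\theta)=\sum_k c_k\prod_{i=1}^d\operatorname{sign}q_{k,i}(z,\theta),\tag{5}$$
with constants $c_k$. The polynomials $q_{k,i}$, $F$ and $G_j$ have degree at most some $E\ge4$ with $E=O(\Delta(1+d^{-1}\log T))$. Since $(1+d^{-1}\log T)^d\le e^{\log T}$, we have $E^d\le S^{O(1)}$.

Apply Lemma B.3 to $(F,G_j,q_{k,1},\dots,q_{k,d})$ for all $j$ and $k$, and also to $(0,F,1,\dots,1)$. Let $\mathcal Q'$ be the union of the resulting families. Then $\|\mathcal Q'\|\le S^{O(1)}$.

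We claim that the predicate $R_z\neq\emptyset$ is locally constant on each level set of $\operatorname{sign}\mathcal Q'$ in $\Omega\times\mathbb R$. This implies invariance. If the claim fails, some level set contains points $z_n\to z_0$ of one of the two kinds treated below.

In both cases we will choose a ball as follows. Given $\theta_*$ and $r_0>0$, consider the parameters $b$ with
$$\theta_*\in B_b,\qquad\overline{B_b}\subset B(\theta_*,r_0).\tag{6}$$
They form a nonempty open set. We can therefore choose such a $b$ outside the finitely many exceptional sets that Lemma B.3 attaches to $z_0$. A single $\epsilon>0$ then works for all our applications of that lemma.

**Step 3: A piece cannot disappear in the limit.** Suppose that every $R_{z_n}$ is nonempty and that $R_{z_0}=\emptyset$. The sets $R_{z_n}$ are uniformly bounded. After passing to a subsequence, their closures converge in the Hausdorff metric to a nonempty compact set $X$. On $X$, we have $F(z_0,\cdot)=0$ and $G_j(z_0,\cdot)\ge0$ for all $j$.

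Since $R_{z_0}=\emptyset$, the finitely many closed sets $\{G_j(z_0,\cdot)=0\}$ cover $X$. One of them has nonempty interior relative to $X$. Thus there are $j$, $\theta_*\in X$ and $r_0>0$ such that $G_j(z_0,\cdot)$ vanishes on $X\cap B(\theta_*,r_0)$. Choose $b$ and $\epsilon$ as above.

For large $n$, the set $R_{z_n}\cap B_b$ is nonempty, because $\theta_*\in X\cap B_b$. Every limit point of these sets lies in $X\cap\overline{B_b}$. Hence, for large $n$,
$$0<G_j(z_n,\theta)<\epsilon/2\qquad\text{for all }\theta\in R_{z_n}\cap B_b.\tag{7}$$
Fix a large $n$, and let $\nu$ be the pushforward of $\mathbf 1_{R_{z_n}\cap B_b}\,\mu^{F(z_n,\cdot)}$ under $G_j(z_n,\cdot)$. The set $R_{z_n}\cap B_b$ is nonempty and relatively open in $\{F(z_n,\cdot)=0\}$. So $\nu\ne0$ by Lemma B.2. By (7), $\nu$ is carried by $(0,\epsilon/2)$.

On the other hand, (5) and Lemma B.3 show that $\nu$ has an analytic density on $(0,\epsilon)$. This density vanishes on $(\epsilon/2,\epsilon)$, so it vanishes identically. This is a contradiction.

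**Step 4: A piece cannot appear in the limit.** Suppose that every $R_{z_n}$ is empty and that $\theta_*\in R_{z_0}$. Choose $r_0>0$ such that all $G_j(z_n,\cdot)$ are positive on $B(\theta_*,r_0)$ for large $n$. Choose $b$ and $\epsilon$ as above.

Since $R_{z_n}=\emptyset$, the polynomial $F(z_n,\cdot)$ has a positive minimum $t_n$ on $\overline{B_b}$. Let $\nu$ be the pushforward of $\mathbf 1_{B_b}\,\mu^0$ under $F(z_n,\cdot)$. For large $n$, it has an analytic density on $(0,\epsilon)$, and it gives no mass to $(0,t_n)$. Thus $\nu((0,\epsilon))=0$.

However, $F(z_n,\theta_*)\to F(z_0,\theta_*)=0$. For large $n$, the open set $B_b\cap\{0<F(z_n,\cdot)<\epsilon\}$ therefore contains $\theta_*$, and so it has positive $\mu^0$-measure. This contradiction proves the claim and the theorem. ∎

## Appendix C: Proofs of the Upper Bounds in Sections 5 and 6

Theorem 5.1 is the case $g=f$ of the upper bound in Theorem 6.1, which we now prove. Put $S=2^{\Lambda_f+\Lambda_g}(2\Delta)^d$. Suppose that $x_1,\dots,x_N$ are shattered with thresholds $\tau_1,\dots,\tau_N$. Let $\mathcal H_i^f$ and $\mathcal H_i^g$ be the boundary families of $f_{x_i}$ and $g_{x_i}$.

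**Step 1: Fixing the pieces that occur.** Apply Theorem 4.2 over $\mathcal A$ to each of these $2N$ families separately. Let $\mathcal Q_0$ be the union of the results and the $2p$ affine polynomials defining $\mathcal A$. By Fact 2.4, it has at most $(S^{O(1)}(1+N/p))^p$ cells.

Fix a cell $\Omega\subseteq\mathcal A$. The set $\Sigma_i^f$ of sign conditions of $\mathcal H_i^f$ on $\{\alpha\}\times\Theta$ is the same for all $\alpha\in\Omega$. So it is also the set of sign conditions on $\Omega\times\Theta$. Fact 2.4, applied in one fiber, gives
$$|\Sigma_i^f|\le\min\{T_f,\ (C\Delta(1+M_f/d))^d\}\le S^{O(1)}.$$
Likewise, $|\Sigma_i^g|\le S^{O(1)}$.

**Step 2: The threshold condition on one cell.** For $\sigma\in\Sigma_i^f$ and $\gamma\in\Sigma_i^g$, let $F_\sigma$ and $G_\gamma$ be the corresponding piece polynomials. For $\alpha\in\Omega$, the two inner existential formulas in (3) are
$$\bigvee_{\sigma}(\exists\theta\in\Theta)\big[\operatorname{sign}\mathcal H_i^f=\sigma\ \wedge\ F_\sigma<v\big]$$
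and
$$\bigvee_{\sigma,\gamma}(\exists\theta\in\Theta)\big[\operatorname{sign}\mathcal H_i^f=\sigma\ \wedge\ \operatorname{sign}\mathcal H_i^g=\gamma\ \wedge\ F_\sigma\le v\ \wedge\ G_\gamma<\tau_i\big].$$
There are $S^{O(1)}$ disjuncts. The polynomials of each disjunct realize at most $9|\Sigma_i^f||\Sigma_i^g|\le S^{O(1)}$ sign conditions on $\Omega\times\mathbb R\times\Theta$.

Apply Theorem 4.2 over $\Omega\times\mathbb R$ to each disjunct, unite the families, and eliminate $v$ by Proposition 4.1. We obtain $\mathcal Q_{\Omega,i}\subset\mathbb R[\alpha]$ with $\|\mathcal Q_{\Omega,i}\|\le S^{O(1)}$, such that the predicate $\ell^{\rm val}_\alpha(x_i)<\tau_i$ is $\mathcal Q_{\Omega,i}$-invariant over $\Omega$.

**Step 3: Counting labelings.** A cell of $\mathcal Q_0\cup\bigcup_i\mathcal Q_{\Omega,i}$ that meets $\Omega$ is contained in $\Omega$. All $N$ labels are therefore constant on it. By Fact 2.4, at most $(S^{O(1)}(1+N/p))^p$ labelings occur on $\Omega$. Summing over $\Omega$ gives
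$$2^{N/p}\le S^{O(1)}(1+N/p)^2.$$
Hence $N=O(p\log S)=O(p\Lambda_f+p\Lambda_g+pd\log2\Delta)$. ∎

## Appendix D: Proofs of the Lower Bounds in Sections 5 and 6

Fix $(M,T,\Delta)$ with $\Delta\ge2$. We give two constructions in which $f$ has this complexity. Each has a training version and a validation version, and in the latter $g$ is a single coordinate of $\theta$. All instance sets are finite, so the objectives are bounded. Let $\mathrm{bit}_b(r)$ be the $b$-th binary digit of $r$.

**Step 1: The degree term.** We adapt the digit encoding of Le, Nguyen and Nguyen (2026, Theorem 5.2). Put $B=\max\{1,\lfloor\log(\Delta/2)\rfloor\}$ and $k=2^B$. Let $\Theta=[0,k-1]^d$ and $\mathcal A=[0,k^d-1]^p$.

Define $P(t)=t(1-t)$ if $k=2$, and $P(t)=\prod_{r=0}^{k-1}(t-r)^2$ otherwise. On $[0,k-1]$, the polynomial $P$ is nonnegative and vanishes exactly at the integers. For $0\le b<B$, choose a permutation of $\{0,\dots,k-1\}$ that sends the numbers below $k/2$ to those with $\mathrm{bit}_b=0$. Let $\pi_b$ be its interpolating polynomial, of degree less than $k$.

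For each instance $(j,i,b)$, with $1\le j\le p$, $1\le i\le d$ and $0\le b<B$, set
$$f=\Big(\alpha_j-\sum_{l=1}^dk^{l-1}\pi_b(\theta_l)\Big)^2+\sum_{l=1}^dP(\theta_l),\qquad g=\theta_i.$$
The function $f$ is a single polynomial of degree at most $\Delta$. Take $\alpha_j=\sum_lk^{l-1}r_{j,l}$, with arbitrary digits $r_{j,l}\in\{0,\dots,k-1\}$. Then $f\ge0$ has a unique zero, namely the integer point with $\pi_b(\theta_l)=r_{j,l}$ for all $l$. At that point, $\theta_i\ge k/2$ exactly when $\mathrm{bit}_b(r_{j,i})=1$. So $\mathcal L_{\rm val}$ shatters all $pdB=\Omega(pd\log\Delta)$ instances.

For the training version, add $\prod_{0\le r<k/2}(\theta_i-r)^2$ to $f$. This term has degree $k\le\Delta$. The minimum is now zero if $\mathrm{bit}_b(r_{j,i})=0$, and it is positive otherwise, by compactness. The least of the finitely many positive minima serves as a common threshold.

**Step 2: The combinatorial term.** We adapt the grid of Nguyen and Nguyen (2026, Lemma 5.3), choosing its size to respect both $M$ and $T$. For $0\le m\le M$, write $m=m_1+\dots+m_d$ as evenly as possible, with $m_1$ largest. Put $R(m)=\prod_i(m_i+1)$. Then $R(m+1)\le2R(m)$, and
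$$\log R(M)\ge\tfrac d2\log(1+M/d).$$
For $M\le d$, this follows from $R(M)=2^M$. For $M>d$, it follows from $\lfloor M/d\rfloor+1\ge\sqrt{1+M/d}$.

Take the largest $m\le M$ with $R(m)^2\le T$, and put $R=R(m)$. Either $m=M$ or $4R^2>T$. In both cases,
$$B':=\lfloor\log R\rfloor-1\ \ge\ \tfrac12\Lambda_d(M,T)-3.$$
We will shatter $pB'$ instances, so we may assume that $B'\ge1$.

Let $\Theta=[0,M+1]^d$ and $\mathcal A=[0,2^{B'}-1]^p$. Use the $m$ boundaries $\theta_i-l$, for $1\le l\le m_i$. They realize $\prod_i(2m_i+1)\le R^2\le T$ sign conditions, of which $R$ are full-dimensional grid regions.

Put $c=\lfloor(m_1+1)/2\rfloor$. At least $R/3\ge2^{B'-1}$ regions lie on each side of the hyperplane $\theta_1=c$. For each $0\le b<B'$, we can therefore pick distinct regions $C_{b,r}$, for $0\le r<2^{B'}$, such that $C_{b,r}$ lies in $\{\theta_1>c\}$ exactly when $\mathrm{bit}_b(r)=1$.

For the instance $(j,b)$, let $f=(\alpha_j-r)^2$ on $C_{b,r}$ and $f=1$ elsewhere, and let $g=\theta_1$. For each $\alpha$, the function $f$ takes finitely many values, so its minimum is attained. If $\alpha_j$ is an integer, the set of minimizers is $C_{b,\alpha_j}$. The validation loss is then at least $c$ exactly when $\mathrm{bit}_b(\alpha_j)=1$. So all $pB'$ instances are shattered.

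For the training version, change $f$ to $1$ on the regions $C_{b,r}$ with $\mathrm{bit}_b(r)=1$. At integer $\alpha_j$, the minimum then equals $\mathrm{bit}_b(\alpha_j)$.

**Step 3: Combining the constructions.** The better of the two constructions shatters at least
$$p\max\{dB,\ \tfrac12\Lambda_d(M,T)-3\}=\Omega\big(p\Lambda_d(M,T)+pd\log\Delta\big)$$
instances, where the additive constant is absorbed because $dB\ge1$. The training versions prove Theorem 5.2.

For Theorem 6.1, the validation versions give $\Omega(p\Lambda_f+pd\log\Delta_f)$. Alternatively, take $f\equiv0$, and let $g$ be a training version with complexity $(M_g,T_g,\Delta_g)$. Then $\ell^{\rm val}_\alpha(x)=\min_\theta g_x(\alpha,\theta)$, which gives $\Omega(p\Lambda_g+pd\log\Delta_g)$. The larger of these two bounds is $\Omega(p\Lambda_f+p\Lambda_g+pd\log2\Delta)$, with $\Delta=\max\{\Delta_f,\Delta_g\}$. ∎
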